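\documentclass{article}
\usepackage[a4paper, total={6in, 8.6in}]{geometry}
\usepackage{amsmath,amsthm,amssymb,natbib,enumitem,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\N}{\mathcal N}
\newcommand{\Var}{{\rm Var}}
\newcommand{\one}{\mathbf 1}
\newcommand{\tm}{t_{\rm mix}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ls}{\lesssim}
\newcommand{\gs}{\gtrsim}
\newcommand{\Risk}{\mathfrak R}

\title{Minimax Experimentation Under Unforeseen Interference}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
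We study how accurately the {\em average treatment effect} (ATE) can be estimated from $N$ individuals over $T$ rounds when outcomes have Markovian carryover and each round's interference graph is revealed only after that round's treatments are chosen. We consider arbitrary bounded-degree graph sequences and dynamic Erd\H{o}s--R\'enyi graphs. Once individuals make about three or more new contacts per mixing time, the minimax mean squared error (MSE) over all adaptive designs and all estimators is $1/(TN^{\alpha})$ up to logarithms. The exponent $\alpha<1$ is explicit and is determined by the number of new contacts per mixing time. For slower graphs we determine the exponent of $N$ at short and at long horizons, and find a square-root barrier: in long experiments, any positive rate of new contacts reduces the effective population to at most $N^{1/2+o(1)}$. Designs that always treat about half of the population have minimax rate $(NT)^{-\alpha}$. The optimal design instead makes rare excursions to lopsided treated fractions, and its estimator removes the truncation bias by integrating a gradient over these excursions.
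\end{abstract}

\section{Introduction}
When one individual's treatment affects another's outcome, the usual remedy is to inspect the interference graph and then randomize so that neighbors tend to share an arm. This requires the graph to be available first. On a changing network the order is often reversed. A platform sets a driver's incentive before it knows which other drivers she will compete with, and it enables a feature before it knows whom the user will contact. The interactions are logged, but too late to inform the assignment.

\citet{jia2025} introduced a model for experiments on changing networks, and proposed {\em vertical designs}, which fix clusters at the start of each time block. They bound the MSE by $\widetilde O(1/NT)$ times a factor that is exponential in the largest cluster degree accumulated over a block. Blocks last about $\tm\log NT$ rounds, where $\tm$ is the mixing time. If new contacts arrive at a constant rate, this factor can therefore be a large power of $NT$. This happens, for instance, with singleton clusters on a dynamic Erd\H{o}s--R\'enyi graph, one of their two motivating examples.

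Is such a loss unavoidable? If so, how does it depend on the speed of the graph, and which design minimizes it? We answer these questions by a minimax analysis.

\subsection{Our Contributions}
The answers involve an exponent $\alpha\in(0,1)$. For arbitrary graph sequences of maximum degree $d$,
\[\alpha=\frac{2}{2+d\,\tm\log 2}.\]
For dynamic Erd\H{o}s--R\'enyi graphs with $\lambda$ new contacts per individual per round,
\[\alpha=\frac{2s}{1+s},\qquad\text{where } s\in(0,1)\text{ solves }\ \lambda\tm(2^s-1)=1-s.\]
We omit logarithmic factors in this summary.
\begin{enumerate}
\item {\bf The Minimax Rate.} No design and estimator has worst-case MSE below $1/(TN^\alpha)$, even if the design adapts to all past graphs and outcomes. A new {\em pulse design} achieves $1/(TN^{\min\{\alpha,1/2\}})$ (Theorem~\ref{thm:main}). The bounds match whenever $d\,\tm\ge2.89$, respectively $\lambda\tm\ge 2.57$. The upper bound follows from a result for {\bf any} exogenous graph sequence (Theorem~\ref{thm:general}).
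\item {\bf A Square-Root Barrier.} The $1/2$ above is sharp. For long horizons the optimal exponent of $N$ is $\min\{\alpha,1/2\}$, however slowly the graph changes (Theorem~\ref{thm:barrier}). For short horizons it is $\alpha$ (Corollary~\ref{cor:ends}). We leave open the exact interpolation between these two values when $\alpha>1/2$.
\item {\bf Balanced Designs Are Suboptimal.} Among designs that always treat about half of the population, the minimax rate is $(NT)^{-\alpha}$ (Theorem~\ref{thm:balanced}). This class contains all vertical designs without nearly population-sized clusters. For $\alpha\le 1/2$, balance thus costs a factor $T^{1-\alpha}$.
\end{enumerate}
For example, take $d=\tm=2$ and $T=N$. The best balanced design has MSE about $N^{-0.84}$, a population-wide switchback has $N^{-1}$, and the minimax rate is about $N^{-1.42}$. With the graphs known in advance, $N^{-2}$ would be possible.

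\subsection{Related Work}
\noindent{\bf Spatio-temporal Interference.} \citet{hu2022} obtained MSE $\widetilde O(1/T)$ for switchback experiments on one rapidly mixing system. \citet{jia2023} obtained $\widetilde O(1/NT)$ on static networks, and \citet{jia2025} extended that analysis to changing graphs. We use the outcome model of the last paper, which contains no lower bounds.

\medskip\noindent{\bf Optimal Network Experiments.} The conflict graph design of \citet{kandiros2024} has variance $O(\lambda_{\max}/n)$, where $\lambda_{\max}$ is the top eigenvalue of a graph recording which of $n$ outcomes cannot be observed together. In our two models this graph has polylogarithmic degree once carryover is truncated, which gives the benchmark $\widetilde O(1/NT)$ for graphs known in advance. \citet{kandiros2026} and \citet{karwa2026} develop minimax theory for a single network that is given to the designer. Our lower bounds come from the timing of information, which plays no role there.

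\medskip\noindent{\bf Off-Policy Evaluation.} For a {\bf fixed} logging policy with likelihood ratios at most $e^\zeta$, \citet{hu2023} showed that the minimax MSE in mixing partially observed systems is $(NT)^{-2/(2+\zeta\tm)}$. Our bounded-degree exponent is theirs with $\zeta=d\log2$, and our hard instances adapt their idea of a hidden state that resets. Exponents of the form $2s/(1+s)$ are familiar from truncating weights with $1+s$ moments; see \citet{mehrabi2024}. Theorem~\ref{thm:balanced} is the counterpart of these results. Theorems~\ref{thm:main} and~\ref{thm:barrier} optimize over the data collection as well, and their rates are no longer functions of $NT$.

\medskip\noindent{\bf Varying the Treated Fraction.} Randomized saturation designs are classical \citep{hudgens2008,baird2018}, and \citet{cortez2022} extrapolate in the treated fraction under polynomial outcome models. \citet{farias2022} and \citet{johari2025} approximate the ATE by a policy gradient at one treatment probability. Our estimator draws on score-function gradients \citep{williams1992}, integration along a path of distributions \citep{gelman1998}, and debiasing by rare random corrections \citep{rhee2015}.

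\section{Formulation}
We follow \citet{jia2025}, and make the order of events explicit.
\begin{itemize}[noitemsep]
\item {\bf Basics.} There are $N$ individuals and $T$ rounds. Individual $i$ receives arm $W_{it}\in\{0,1\}$ in round $t$.
\item {\bf Interference Graphs.} Round $t$ has an undirected graph $G_t$ on $[N]$, and $G_0$ precedes the experiment. The set $\N_t(i)$ consists of $i$ and its neighbors in $G_t$. The sequence $G=(G_t)$ is independent of all other sources of randomness.
\item {\bf States.} Each individual has a hidden state with transitions $S_{i,t+1}\sim P^w_{it}(S_{it},\cdot)$. The kernel depends on the round's assignment $w$ only through its restriction to $\N_t(i)$.
\item {\bf Outcomes.} We observe $Y_{it}=\mu_{it}(S_{it},W_{\N_t(i),t})+\nu_{it}$, where $\mu_{it}\in[0,1]$ and the error $\nu_{it}$ has mean $0$ and variance at most $\sigma^2$. Initial states, transitions and errors are driven by mutually independent random variables.
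\item {\bf Timing.} A {\em design} chooses the arms of round $t$ from its own random numbers and all graphs, arms and outcomes of {\bf earlier} rounds. Then $G_t$ and the round's outcomes are revealed. An {\em estimator} may use all of this information at the end.
\end{itemize}
An {\em environment} specifies the initial distributions, kernels, outcome functions and error laws. The objects $P_{it}^w$ and $\mu_{it}$ may vary arbitrarily with $i$, $t$ and $G_0,\dots,G_t$. Write $\beta=e^{-1/\tm}$.

\begin{assumption}[Rapid Mixing]\label{assu:mix}
For all $i,t,w$ and all state distributions $f,f'$, we have $d_{\rm TV}(fP^w_{it},f'P^w_{it})\le\beta\, d_{\rm TV}(f,f')$.
\end{assumption}

\begin{definition}[Average Treatment Effect]
Let $y^a_{it}$ be the mean of $Y_{it}$ given $G$ when everyone always receives arm $a$. The ATE is $\Delta=\frac1{NT}\sum_{i,t}(y_{it}^1-y_{it}^0)$.
\end{definition}

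\begin{definition}[Graph Models]
In the {\em bounded-degree model}, $G$ is any sequence, deterministic or random, of graphs with maximum degree at most a given integer $d\ge1$. In the {\em dynamic Erd\H{o}s--R\'enyi (ER) model}, the pairs of individuals follow independent stationary Markov chains. In each round an absent edge is born with probability $\lambda/N$ and a present edge dies with probability $\rho$, where $\lambda>0$ and $\rho\in(0,1]$.
\end{definition}

The {\em minimax risk} is $\Risk=\inf\sup\E(\widehat\Delta-\Delta)^2$. The infimum is over designs and estimators. The supremum is over environments satisfying Assumption~\ref{assu:mix} and, in the bounded-degree model, over graph sequences.

Let $L=\log NT$. The parameters $\tm,\sigma,d,\lambda,\rho$ are fixed and known, and all constants may depend on them. {\bf Throughout}, $N$ is sufficiently large and $C_0\log N\le T\le \exp(N^{1/4})$ for a sufficiently large constant $C_0$.

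\section{Preliminaries}
\subsection{The Exponent}
Set $\psi(y)=dy$ in the bounded-degree model and $\psi(y)=\lambda(e^y-1)$ in the ER model. These are the cumulant generating functions of the constant $d$ and of a Poisson variable with mean $\lambda$.

\begin{definition}[Exponent at a Given Treated Fraction]
For $q\in(0,1)$, let $s(q)\in(0,1)$ be the unique root of
\begin{equation}\label{eq:s}
\psi\big(s\log(1/q)\big)=(1-s)/\tm.
\end{equation}
Define $\alpha(q)=2s(q)/(1+s(q))$ and $\alpha=\alpha(1/2)$.
\end{definition}
The function $\alpha(\cdot)$ is smooth and increases strictly from $0$ to $1$. We will see that when a fraction $q$ of the population has arm $a$, one round's mean outcome under ``all $a$'' can be estimated with error about $N^{-\alpha(q)/2}$. The risk of our design is governed by the {\bf product} of the errors for the two arms. The next result locates the worst case of this product.

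\begin{proposition}[Worst Treated Fraction]\label{prop:product}
For all $q\in(0,1)$, we have $\alpha(q)+\alpha(1-q)\ge\min\{2\alpha,1\}$.
\end{proposition}
\begin{proof}
Solving \eqref{eq:s} for $q$ gives $\log(1/q)=\Phi(\alpha(q))$, where $\Phi$ is strictly decreasing and
\[\Phi(a)=\frac{2(1-a)}a\,\varphi\Big(2-\frac2{2-a}\Big),\qquad \varphi(u)=\frac{\psi^{-1}(u/\tm)}u.\]
In the two models, $\varphi(u)$ equals $1/(d\,\tm)$ and $\int_0^1(\lambda\tm+uv)^{-1}dv$. Both are non-increasing and log-convex. Since $2-2/(2-a)$ is concave, the second factor of $\Phi$ is log-convex in $a$.

Suppose $\alpha(q)=m+\delta$ and $\alpha(1-q)=m-\delta$ with $m<\min\{\alpha,1/2\}$. Since $m<1/2$, we have $\frac{(1-m)^2-\delta^2}{m^2-\delta^2}\ge\frac{(1-m)^2}{m^2}$. Hence
\[\log q\cdot\log(1-q)=\Phi(m+\delta)\Phi(m-\delta)\ge\Phi(m)^2>\Phi(\alpha)^2=(\log2)^2.\]
But the left side is maximized at $q=1/2$. Indeed, it is symmetric about $1/2$, and its derivative has the sign of $(1-q)\log(1-q)-q\log q$, which is concave on $[0,1/2]$ and vanishes at both ends.
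\end{proof}

\subsection{Design and Estimator}
Let $\ell=\lceil\tm L\rceil$, so that $\beta^\ell\le1/(NT)$. Round $u$ belongs to {\em time block} $\lceil u/\ell\rceil$. We describe treatment probabilities by their log-odds, writing $p(x)=1/(1+e^{-x})$.

A {\em profile} is a non-increasing $C^1$ function $\eps:\mathbb R\to[N^{-1/2},1]$ with $|(\log\eps)'|\ls L$. It represents the anticipated error for arm $1$ at log-odds $x$. Given a profile, define
\[V=\sup_x\eps(x)\eps(-x),\qquad g(x)=\frac1{C_g}\cdot\frac{\eps(|x|)}{\eps(-|x|)}\quad\text{for }|x|\le2L,\]
where $C_g$ makes $g$ a probability density. The ratio in $g$ lies between $e^{-O(L|x|)}$ and $1$, so $1/L\ls C_g\le4L$.

\begin{definition}[Pulse Design]
For each integer $k$, independently draw a fair bit $B_k$ and a number $x_k\sim g$. If $(B_{k-2},B_{k-1},B_k)=(0,0,1)$, a {\em pulse} starts at $k$: blocks $k$ and $k+1$ both get log-odds $x_k$. Blocks outside pulses get log-odds $0$. In each block $k$, each individual $j$ independently receives an arm $Z_{jk}$ with the block's log-odds, and keeps it throughout the block.
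\end{definition}
The design does not use the graphs. Two starts are at least three blocks apart, so pulses never overlap.

\paragraph{Intuition.} A pulse with $x>0$ sharpens our view of arm $1$ and blurs our view of arm $0$. If it occurs with frequency $g$, the blurring adds variance $g\,\eps(-x)^2$ per round. We reweight the pulse by $1/g$ to correct the bias of {\bf all other} rounds, which adds $\eps(x)^2/g$. Our choice of $g$ makes both terms about $\eps(x)\eps(-x)$.

\begin{definition}[Exposure Cost]
A {\em cell} is a pair of an individual and a time block. For $0\le r\le\ell$, let
\[\N^r(it)=\big\{(j,\lceil u/\ell\rceil):\ \max\{t-r,0\}<u\le t,\ j\in\N_u(i)\big\}.\]
For $q\in(0,1)$ and $b\ge1$, the {\em exposure cost} at depth $r$ is
\[c^r_{it}(q,b)=\beta^r+\big(q^{-|\N^r(it)|}-1\big)/b.\]
We write $c_{it}=\min_{r}c^r_{it}\le1$, $\ \bar c_t=\frac1N\sum_ic_{it}$, and $K=\max\{L,\max_{i,t}|\N^\ell(it)|\}$.
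\end{definition}

We now define the weights for arm $1$. Fix $i$ and a round $t$ in block $k$. Let $J\subseteq\{k-1,k\}$ be the set of those two blocks that lie in a pulse. The three nonempty values of $J$ correspond to a start at $k-2$, $k-1$ or $k$, and each has probability $1/8$. Let $x$ be the log-odds of that pulse. Put
\[\xi=x\ \text{ if }|J|=2,\qquad \xi=\min\{x,0\}\ \text{ if }|J|=1,\qquad \xi=0\ \text{ if }J=\emptyset.\]
Every cell of $\N^\ell(it)$ is then treated with probability at least $p(\xi)$. The Horvitz--Thompson weight of depth $r$ and its score are
\[H_r=\frac{\one\{Z\equiv1\text{ on }\N^r(it)\}}{\PP[Z\equiv1\text{ on }\N^r(it)\mid G,J,x]},\qquad
Q_r=\sum_{\substack{(j,k')\in\N^\ell(it)\setminus\N^r(it)\\ k'\in J}}\big(Z_{jk'}-p(x)\big).\]
Let $(v_r)_{r=0}^\ell$ be the probability vector proportional to $1/c^r_{it}(p(\xi),N\eps(\xi))$, and set
\[H=\sum_rv_rH_r,\qquad \dot H=\sum_r\big(\partial_xv_r+v_rQ_r\big)H_r.\]

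\begin{definition}[Pulse Estimator]
Let $\omega^1_{it}=H+\gamma\dot H$, where $\gamma=0$ if $J=\emptyset$, and otherwise
\[\gamma=-h(x)+\frac{8\cdot\one\{|J|=2,\ x>0\}}{g(x)},\qquad h(x)=\frac{{\rm sign}(x)}{g(x)}\int_{|x|}^{2L}g(u)\,du.\]
Define $\omega^0_{it}$ in the same way with $(1-Z,-x)$ in place of $(Z,x)$. The estimator is
\[\widehat\Delta=\frac1{NT}\sum_{i,t}(\omega^1_{it}-\omega^0_{it})Y_{it}.\]
\end{definition}

The two arms are symmetric, so we analyze arm $1$ and drop the superscript. Let $\tilde y_{it}$ be the mean of $Y_{it}$, given $G$, under the assignment that equals $W$ after round $t-\ell$ and is all ones up to that round. Given $G$, it depends only on the arms of the cells in $\N^\ell(it)$.

\begin{proposition}[Bias Bound]\label{prop:bias}
For every graph sequence and profile, $\big|\E[\omega_{it}\tilde y_{it}\mid G]-y_{it}\big|\ls L/(NT)$.
\end{proposition}
The proof is in Appendix~\ref{app:bias}.

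\section{Main Result: The Minimax Rate}
\subsection{An MSE Bound for Any Graph Sequence}
\begin{lemma}[Moments of the Weights]\label{lem:weights}
Let $\E'$ denote expectation given $(G,J,x)$. With $b=N\eps(\xi)$ and $c=c_{it}(p(\xi),b)$,
\[\E'H=1,\quad\E'\dot H=0,\quad|\dot H|\ls KH,\quad \E'\big[H|\tilde y_{it}-y_{it}|\big]\ls Lc,\quad\E'H^2\ls1+bLc.\]
\end{lemma}
\begin{proof}
The first two claims hold because $\E'H_r=1$, $\sum_rv_r=1$, and $Q_r$ is centered and conditionally independent of $H_r$. For $n\ge1$ and $p=p(\xi)$,
\[\big|\partial_\xi\log(p^{-n}-1)\big|=\frac{n(1-p)}{1-p^n}\le n.\]
Together with $|(\log\eps)'|\ls L\le K$, this gives $|\partial_x\log c^r_{it}|\ls K$, so $|\partial_xv_r|\ls Kv_r$. As $|Q_r|\le K$, the third claim follows.

Next, $\sum_rv_rc^r_{it}=(\ell+1)/\sum_r(c^r_{it})^{-1}\le(\ell+1)c$. When $H_r\ne0$, Lemma~\ref{lem:decay} gives $|\tilde y_{it}-y_{it}|\le\beta^{r-1}\le c^r_{it}/\beta$, which proves the fourth claim. Finally, Jensen's inequality gives $\E'H^2\le\sum_rv_r\E'H_r^2\le\sum_rv_r(1+bc^r_{it})$.
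\end{proof}

\begin{theorem}[General MSE Bound]\label{thm:general}
For any deterministic or exogenous random graph sequence and any profile, the pulse design and estimator satisfy
\[\E(\widehat\Delta-\Delta)^2\ls\frac{L^5\,\Gamma\, V}T,\qquad\text{where}\quad\Gamma=\sup_{t,x}\E\bigg[K^5\Big(1+\frac{\bar c_t(p(x),N\eps(x))}{\eps(x)}\Big)^2\bigg].\]
\end{theorem}
\begin{proof}
Let $D_t=\frac1N\sum_i(\omega_{it}\tilde y_{it}-y_{it})$. The error for arm $1$ is
\begin{equation}\label{eq:error}
\frac1T\sum_tD_t+\frac1{NT}\sum_{i,t}\omega_{it}(Y_{it}-\tilde y_{it}).
\end{equation}

\noindent{\bf Step 1: One round.} Abbreviate $\eps=\eps(\xi)$ and $\bar c=\bar c_t(p(\xi),N\eps)$. Lemma~\ref{lem:weights} gives $\E'\omega_{it}=1$ and $|\omega_{it}|\ls(1+|\gamma|)KH$. Using also $1/N\le\eps^2$ and $L\le K$, we get
\[|\E'D_t|\ls(1+|\gamma|)K^2\bar c,\qquad\frac1{N^2}\sum_i\E'\omega_{it}^2\ls(1+|\gamma|)^2K^3(\eps^2+\eps\bar c).\]
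Given $(G,J,x)$, the summands of $D_t$ for $i$ and $i'$ are independent unless $\N^\ell(it)$ and $\N^\ell(i't)$ share a cell. If that cell belongs to individual $j$, then $j$ appears in $\N^\ell(it)$ and $i'$ appears in $\N^\ell(jt)$. So each $i$ has at most $K^2$ such $i'$, and the conditional variance of $D_t$ is at most $K^2N^{-2}\sum_i\E'\omega_{it}^2$. Since $G$ is independent of $(J,x)$,
\begin{equation}\label{eq:round}
\E D_t^2+\frac1{N^2}\sum_i\E\omega_{it}^2\ls\Gamma\cdot\E\big[(1+|\gamma|)^2\eps(\xi)^2\big].
\end{equation}

\noindent{\bf Step 2: Averaging over the pulse.} Since $g$ is non-increasing in $|x|$, we have $|h|\le2L$. Also $\eps(\xi)\le\eps(-|x|)$. Thus the last expectation in \eqref{eq:round} is at most a constant times
\[\eps(0)^2+L^2\int_{-2L}^{2L}g(x)\eps(-|x|)^2dx+\int_0^{2L}\frac{\eps(x)^2}{g(x)}dx\le V+\frac{4L^3V}{C_g}+2LC_gV\ls L^4V.\]

\noindent{\bf Step 3: Summing over rounds.} Given $G$, the variable $D_t$ for $t$ in block $k$ is a function of $B_{k-4},\dots,B_k$, of $x_{k-2},x_{k-1},x_k$, and of the random numbers used to assign arms in blocks $k-1$ and $k$. Rounds at least five blocks apart are therefore conditionally independent. By Proposition~\ref{prop:bias} and $V\ge1/N$,
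\[\E\Big(\frac1T\sum_tD_t\Big)^2\ls\Big(\frac L{NT}\Big)^2+\frac\ell T\max_t\E D_t^2\ls\frac{L^5\Gamma V}T.\]

\noindent{\bf Step 4: Outcome noise.} Condition on $G$ and on all variables of the design. By Lemma~\ref{lem:decay}, $Y_{it}-\tilde y_{it}$ has mean $O(1/NT)$. Outcomes of different individuals are independent. For one individual, variances are at most $1+\sigma^2$, and Assumption~\ref{assu:mix} bounds the absolute covariance at lag $u\ge1$ by $\beta^u$. The covariance matrix thus has bounded operator norm. Hence the second term of \eqref{eq:error} has second moment
\[\ls\frac1{(NT)^2}\sum_{i,t}\E\omega_{it}^2\ls\frac{L^4\Gamma V}T.\qedhere\]
\end{proof}

\subsection{Main Result}
The following results hold in both graph models.

\begin{theorem}[Minimax Rate]\label{thm:main}
We have
\[\frac1{L^2}\cdot\frac1{TN^\alpha}\ \ls\ \Risk\ \ls\ \frac{L^{12}}{TN^{\min\{\alpha,1/2\}}}.\]
In particular, $\Risk=\widetilde\Theta\big(1/(TN^\alpha)\big)$ whenever $\alpha\le1/2$, that is, whenever
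\[d\,\tm\ge\frac2{\log2}\approx2.885,\qquad\text{respectively}\qquad\lambda\tm\ge\frac2{3(2^{1/3}-1)}\approx2.565.\]
\end{theorem}
\begin{proof}
Take $\eps(x)=N^{-\alpha(p(x))/2}$. Proposition~\ref{prop:gamma} shows that this is a profile with $\Gamma\ls L^7$, and Proposition~\ref{prop:product} gives $V\le N^{-\min\{\alpha,1/2\}}$. Theorem~\ref{thm:general} yields the upper bound. The lower bound is proved in Appendix~\ref{app:lower}. Finally, $\alpha\le1/2$ means $s(1/2)\le1/3$, which by \eqref{eq:s} means $\psi(\frac13\log2)\ge2/(3\tm)$.
\end{proof}

As $\lambda\tm\to0$ we have $\alpha\to1$, so one might expect the $1/2$ in the upper bound to be an artifact. It is not.

\begin{theorem}[Square-Root Barrier]\label{thm:barrier}
For every $\eta>0$ there is a constant $C_\eta$ such that, for $T\ge N^{C_\eta}$,
\[\Risk\gs\frac1{L^3}\cdot\frac1{TN^{1/2+\eta}}.\]
The implied constant and the required size of $N$ may depend on $\eta$.
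\end{theorem}

Call a design {\em balanced} if, with probability at least $1-1/(NT)$ in every instance, the treated fraction is within $1/L$ of $1/2$ in all rounds. By Hoeffding's inequality, this includes every vertical design whose clusters are computed from earlier rounds and have at most $N/(2L^3)$ individuals. Let $\Risk_{\rm bal}$ be the minimax risk over balanced designs and all estimators.

\begin{theorem}[The Cost of Balance]\label{thm:balanced}
We have $L^{-3}(NT)^{-\alpha}\ls\Risk_{\rm bal}\ls L^5(NT)^{-\alpha}$.
\end{theorem}

These two theorems are proved in Appendices~\ref{app:upper} and~\ref{app:lower}. Since $\Risk\le\Risk_{\rm bal}$, the three theorems together settle short and long horizons for {\bf all} parameter values.

\begin{corollary}[Short and Long Horizons]\label{cor:ends}
If $T=N^{o(1)}$, then $T\,\Risk=N^{-\alpha+o(1)}$. If $\log T/\log N\to\infty$ and $\log T=N^{o(1)}$, then $T\,\Risk=N^{-\min\{\alpha,1/2\}+o(1)}$.
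\end{corollary}

\begin{remark}
In the ER model the exponent does not involve $\rho$. At a fixed birth rate, raising the mean degree $\approx\lambda/\rho$ leaves it unchanged. The polynomial loss is caused by {\bf new} neighbors only.
\end{remark}

\begin{remark}
When $\alpha>1/2$ and $T$ is a fixed power of $N$, our bounds do not match. Up to logarithms, they place $\Risk$ between $1/(TN^\alpha)$ and $\min\{(NT)^{-\alpha},1/(T\sqrt N)\}$, and Theorem~\ref{thm:barrier} improves the lower bound for large powers. We have not optimized the powers of $L$.
\end{remark}

\begin{thebibliography}{99}\small
\bibitem[Baird et~al.(2018)]{baird2018} S.~Baird, J.~A. Bohren, C.~McIntosh, and B.~\"Ozler. Optimal design of experiments in the presence of interference. {\em Review of Economics and Statistics}, 2018.
\bibitem[Cortez et~al.(2022)]{cortez2022} M.~Cortez, M.~Eichhorn, and C.~L. Yu. Staggered rollout designs enable causal inference under interference without network knowledge. arXiv:2205.14552.
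\bibitem[Farias et~al.(2022)]{farias2022} V.~Farias, A.~Li, T.~Peng, and A.~Zheng. Markovian interference in experiments. {\em NeurIPS}, 2022.
\bibitem[Gelman and Meng(1998)]{gelman1998} A.~Gelman and X.-L. Meng. Simulating normalizing constants: From importance sampling to bridge sampling to path sampling. {\em Statistical Science}, 1998.
\bibitem[Hu and Wager(2022)]{hu2022} Y.~Hu and S.~Wager. Switchback experiments under geometric mixing. arXiv:2209.00197.
\bibitem[Hu and Wager(2023)]{hu2023} Y.~Hu and S.~Wager. Off-policy evaluation in partially observed Markov decision processes under sequential ignorability. {\em Annals of Statistics}, 2023.
\bibitem[Hudgens and Halloran(2008)]{hudgens2008} M.~G. Hudgens and M.~E. Halloran. Toward causal inference with interference. {\em JASA}, 2008.
\bibitem[Jia et~al.(2023)]{jia2023} S.~Jia, N.~Kallus, and C.~L. Yu. Clustered switchback experiments: Near-optimal rates under spatiotemporal interference. arXiv:2312.15574.
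\bibitem[Jia et~al.(2025)]{jia2025} S.~Jia, P.~Frazier, N.~Kallus, and C.~L. Yu. Experimentation under non-stationary interference. arXiv:2511.06685.
\bibitem[Johari et~al.(2025)]{johari2025} R.~Johari, T.~Peng, and W.~Xing. Estimation of treatment effects under nonstationarity via the truncated policy gradient estimator. arXiv:2506.05308.
\bibitem[Kandiros et~al.(2024)]{kandiros2024} V.~Kandiros, C.~Pipis, C.~Daskalakis, and C.~Harshaw. The conflict graph design: Estimating causal effects under arbitrary neighborhood interference. arXiv:2411.10908.
\bibitem[Kandiros et~al.(2026)]{kandiros2026} V.~Kandiros, C.~Harshaw, and F.~S\"avje. A design-based minimax theory for network experiments. arXiv:2608.04909.
\bibitem[Karwa and Airoldi(2026)]{karwa2026} V.~Karwa and E.~M. Airoldi. Minimax designs and estimators for causal inference under network interference. arXiv:2611.08560.
\bibitem[Mehrabi and Wager(2024)]{mehrabi2024} M.~Mehrabi and S.~Wager. Off-policy evaluation in Markov decision processes under weak distributional overlap. arXiv:2402.08201.
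\bibitem[Rhee and Glynn(2015)]{rhee2015} C.-H. Rhee and P.~W. Glynn. Unbiased estimation with square root convergence for SDE models. {\em Operations Research}, 2015.
\bibitem[Tsybakov(2009)]{tsybakov2009} A.~B. Tsybakov. {\em Introduction to Nonparametric Estimation}. Springer, 2009.
\bibitem[Williams(1992)]{williams1992} R.~J. Williams. Simple statistical gradient-following algorithms for connectionist reinforcement learning. {\em Machine Learning}, 1992.
\end{thebibliography}

\appendix
\section{Bias Analysis}\label{app:bias}
We need the following standard fact; compare Lemma A.1 of \citet{jia2025}.

\begin{lemma}[Fading Carryover]\label{lem:decay}
Fix $G$. If two assignments agree on $\N_u(i)$ in every round $u$ with $t-r<u\le t$, then the corresponding means of $Y_{it}$ differ by at most $\beta^{r-1}$.
\end{lemma}
\begin{proof}
The claim is trivial for $r=0$, and the means coincide for $r\ge t$. Otherwise the last $r-1$ transitions before round $t$ use the same kernels, so the two laws of $S_{it}$ are within $\beta^{r-1}$ in total variation. The same $[0,1]$-valued function is then applied to $S_{it}$.
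\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:bias}]
Fix $G,i,t$, and write
\[F_J(x)=\E'[H\tilde y_{it}]=\sum_rv_rm_r(x),\qquad m_r(x)=\E'\big[\tilde y_{it}\mid Z\equiv1\text{ on }\N^r(it)\big].\]
The score of a Bernoulli variable $Z$ with log-odds $x$ is $Z-p(x)$. Hence $m_r'(x)=\E'[H_rQ_r\tilde y_{it}]$. So $F_J$ is continuous and piecewise $C^1$, with $F_J'(x)=\E'[\dot H\tilde y_{it}]$ for $x\ne0$. The value $F_J(0)$ is the same for all $J$, and equals the conditional mean when $J=\emptyset$. Call it $F_0$.

By Fubini's theorem and the symmetry of $g$,
\[\int_{-2L}^{2L}g(x)\big(F_J(x)-F_0\big)dx=\int_{-2L}^{2L}g(x)h(x)F_J'(x)\,dx.\]
Thus $(H-h(x)\dot H)\tilde y_{it}$ has mean $F_0$ given any nonempty $J$. Since $\PP[|J|=2]=1/8$, the remaining part of $\gamma$ contributes $\int_0^{2L}F'_{\{k-1,k\}}(x)\,dx$. Altogether,
\[\E[\omega_{it}\tilde y_{it}\mid G]=F_{\{k-1,k\}}(2L).\]
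By Lemma~\ref{lem:weights}, this differs from $y_{it}$ by at most a constant times
\[L\,c^\ell_{it}\big(p(2L),N\eps(2L)\big)\le L\big(\beta^\ell+(1+e^{-2L})^{2N}-1\big)\ls\frac L{NT}.\qedhere\]
\end{proof}

\section{Proofs of the Upper Bounds}\label{app:upper}
In the bounded-degree model, $|\N^r(it)|\le2+dr$, so $K\ls L$. In the ER model, a given pair is adjacent at some time within $r$ given consecutive rounds with probability at most $(\lambda/\rho+\lambda r)/N$, independently across pairs. The Chernoff bound and a union bound then give
\begin{equation}\label{eq:K}
\PP[K>CL]\le(NT)^{-10}
\end{equation}
for a constant $C$. In all cases $K\le2N$.

\begin{lemma}[Local Averages Concentrate]\label{lem:conc}
In the ER model, let $f_{it}\in[0,1]$ be a function of the edges at $i$ during at most $m\ls L$ rounds ending at $t$, and let $\bar f_t=\frac1N\sum_if_{it}$. Then $\Var(\bar f_t)\ls m/N$. Moreover, the average of $\bar f_t$ over any set of $T'$ rounds has variance $\ls L^2/(NT')$.
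\end{lemma}
\begin{proof}
For $i\ne j$, the variables $f_{it}$ and $f_{jt}$ are independent given the trajectory of the pair $\{i,j\}$ in the window. Their conditional means are constant on the event that this edge is absent throughout, which has probability $1-O(m/N)$. So their covariance is $O(m/N)$, which proves the first claim.

Each edge chain contracts total variation by $|1-\rho-\lambda/N|\le1-\rho/2$ per round. Hence $|{\rm Cov}(\bar f_t,\bar f_{t'})|\le N^2(1-\rho/2)^{|t-t'|-m}$. This is at most $1/(NT)$ once $|t-t'|\ge C'L$. Applying the first claim to the remaining pairs of rounds proves the second.
\end{proof}

\begin{lemma}[Mean Exposure Cost]\label{lem:cost}
Uniformly in $q\in(0,1)$ and $b\ge1$, we have $\E c_{it}(q,b)\ls Lb^{-s(q)}+1/(NT)$. In the bounded-degree model this holds without the expectation.
\end{lemma}
\begin{proof}
Write $s=s(q)$, $z=q^{-s}$ and $K_r=|\N^r(it)|$. Let $r^*\le\ell$ be the largest depth with $q^{-K_r}\le b\beta^r$; depth $0$ qualifies. Then $c_{it}\le2\beta^{r^*}$. If $r^*<\ell$, the depth $r=r^*+1$ satisfies $\beta^r\le\beta^{(1-s)r}(q^{-K_r}/b)^s$. Therefore
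\[c_{it}\le2\beta^\ell+\frac{2b^{-s}}\beta\sum_{r=1}^\ell\beta^{(1-s)r}z^{K_r}.\]
By \eqref{eq:s}, $z$ is bounded uniformly in $q$, and $\beta^{-(1-s)}=e^{\psi(\log z)}$. It thus suffices to show $\E z^{K_r}\ls e^{r\psi(\log z)}$. In the bounded-degree model this holds deterministically, because $K_r\le2+dr$.

In the ER model, $K_r\le2+\sum_{j\ne i}X_j$, where $X_j\in\{0,1,2\}$ counts the cells of $j$ in $\N^r(it)$. The $X_j$ are independent, and $\PP[X_j\ge1]\le(\lambda/\rho+\lambda r)/N$. If $X_j=2$, then either the edge is present in the last round of the earlier block, or it is present earlier in the window and is born again later. So $\PP[X_j=2]\ls1/N+L^2/N^2\ls1/N$. It follows that $\E z^{X_j}\le1+(z-1)\lambda r/N+O(1/N)$, and hence $\E z^{K_r}\ls e^{\lambda(z-1)r}$.
\end{proof}

\begin{proposition}[Choice of Profile]\label{prop:gamma}
In both models, $\eps(x)=N^{-\alpha(p(x))/2}$ is a profile, and $\Gamma\ls L^7$.
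\end{proposition}
\begin{proof}
Let $y=\log(1/p(x))$, so that $|dy/dx|\le1$. Differentiating \eqref{eq:s} gives $|ds/dy|\le\tm\psi'(sy)$, which is bounded because $\psi(sy)\le1/\tm$. Hence $|(\log\eps)'|\ls\log N$. The other conditions on a profile are clear.

With $b=N\eps(x)=N^{1/(1+s)}$ we have $b^{-s}=\eps(x)$. Lemmas~\ref{lem:conc} and~\ref{lem:cost} give $\E\bar c_t^{\,2}\ls L^2\eps(x)^2+L/N\ls L^2\eps(x)^2$. So the event $K\le CL$ contributes $O(L^7)$ to $\Gamma$. By \eqref{eq:K}, its complement contributes $O(N^6(NT)^{-10})$.
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:balanced}]
Run the design with no pulses. It is balanced by Hoeffding's inequality. Let $\delta=(NT)^{-\alpha/2}$ and $b=NT\delta$, so that $b^{-s(1/2)}=\delta$. Use the weight $\omega_{it}=H$ with $v_r$ proportional to $1/c^r_{it}(1/2,b)$.

The bounds on $H$ in Lemma~\ref{lem:weights} hold for this $b$, with the same proof. As in Step~1 of Theorem~\ref{thm:general}, they give
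\[|\E[D_t\mid G]|\ls L\bar c_t,\qquad\Var(D_t\mid G)\ls K^2(1+bL\bar c_t)/N.\]
The arguments of Steps~3 and~4 then bound the MSE by a constant times
\[L^2\,\E\Big(\frac1T\sum_t\bar c_t\Big)^2+\frac L{NT}\max_t\E\big[K^2(1+bL\bar c_t)\big].\]
By Lemmas~\ref{lem:conc} and~\ref{lem:cost}, \eqref{eq:K} and $1/(NT)\le\delta^2$, these terms are $O(L^4\delta^2)$ and $O(L^5\delta^2)$.
\end{proof}

\section{Proofs of the Lower Bounds}\label{app:lower}
In the bounded-degree model, we let each $G_t$ be the union of $d$ independent uniformly random maximum matchings of the complete graph, drawn afresh in every round. In both models we place a prior on environments and bound the Bayes risk of an arbitrary design. Probabilities and expectations include the prior.

\subsection{Hiding Signs Behind Long Exposures}
A {\em probe} $m$ consists of an interval $I_m$ of $r_m$ rounds, an arm $a_m$, and a set $A_m\subseteq[N]$ determined by the graphs up to the end of $I_m$. We require probes with the same arm to have disjoint intervals. Individual $i$ is {\em exposed} to $m$ if $i\in A_m$ and all of $\N_u(i)$ has arm $a_m$ in every round $u\in I_m$. Let $n_m=|A_m|$, and let $e_m$ be the number of exposed individuals.

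We partition the probes into {\em groups}, each using a single arm. Each group $\mathcal M$ gets an independent uniform sign $\theta_{\mathcal M}\in\{-1,1\}$, and $\theta_m$ denotes the sign of the group containing $m$.

\begin{lemma}[Risk of a Family of Probes]\label{lem:probe}
There are environments, indexed by the signs, such that every design and estimator satisfies
\begin{equation}\label{eq:bayes}
\E(\widehat\Delta-\Delta)^2\ge\sum_{\mathcal M}\E\bigg[\Big(\sum_{m\in\mathcal M}\frac{n_m\beta^{r_m}}{4NT}\Big)^2\Var(\theta_{\mathcal M}\mid{\rm data})\bigg].
\end{equation}
Moreover:
\begin{enumerate}[label=(\alph*),noitemsep]
\item If $\E\sum_{m\in\mathcal M}e_m\beta^{2r_m}\le1$, then $\E\,\Var(\theta_{\mathcal M}\mid{\rm data})\ge1/8$.
\item If $\mathcal M=\{m\}$, the same conclusion holds conditionally on any history, taken just before the outcomes of the last round of $I_m$, in which $e_m\beta^{2r_m}\le1$.
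\end{enumerate}
\end{lemma}
\begin{proof}
Let $o_{it}=a$ if all of $\N_t(i)$ has arm $a$ in round $t$, and let $o_{it}=*$ if the arms are mixed. The state consists of a string, initially empty, and a uniform variable $U_{it}\in[0,1]$ that is redrawn in each round. A transition appends $o_{it}$ to the string with probability $\beta$, and erases the string otherwise. With probability $1-\beta$ the next state is independent of the current one, so Assumption~\ref{assu:mix} holds.

Set $\nu_{it}=0$. Let $\mu_{it}=\one\{U_{it}\le\frac12+\frac14\beta\theta_m\}$ if there is a probe $m$ such that $t$ ends $I_m$, $i\in A_m$, $o_{it}=a_m$, and the string ends with $r_m-1$ copies of $a_m$. At most one probe qualifies. Otherwise let $\mu_{it}=\one\{U_{it}\le\frac12\}$.

Fix the graphs and the assignment. The probes to which a given individual is exposed have disjoint intervals, so they involve disjoint sets of erasure coins. Hence all outcomes are independent Bernoulli variables. The mean is $\frac12+\frac14\theta_m\beta^{r_m}$ if $i$ is exposed to $m$ and $t$ ends $I_m$, and it is $\frac12$ otherwise. In particular,
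\[\Delta=\sum_m(2a_m-1)\,\theta_m\,\frac{n_m\beta^{r_m}}{4NT}.\]
Under an adaptive design, the likelihood of the data is the product of these Bernoulli probabilities and of factors free of the signs. So the signs are independent under the posterior. The Bayes risk is the expected posterior variance of $\Delta$, which proves \eqref{eq:bayes}.

For (a), let $P_\pm$ be the law of the data given $\theta_{\mathcal M}=\pm1$. Their log-likelihood ratio is a sum over the exposed observations of the group. Given the past, each such observation contributes a divergence of
\[{\rm KL}\big({\rm Ber}(\tfrac12\pm\tfrac14\beta^{r_m})\,\big\|\,{\rm Ber}(\tfrac12\mp\tfrac14\beta^{r_m})\big)\le\tfrac43\beta^{2r_m},\]
where we bounded KL by $\chi^2$. So the average of ${\rm KL}(P_+\|P_-)$ and ${\rm KL}(P_-\|P_+)$ is at most $4/3$. The inequality $\int\min\{dP,dP'\}\ge\frac12e^{-{\rm KL}(P\|P')}$ \citep[Lemma 2.6]{tsybakov2009} gives
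\[\E\,\Var(\theta_{\mathcal M}\mid{\rm data})=\int\frac{2\,dP_+dP_-}{dP_++dP_-}\ge\int\min\{dP_+,dP_-\}\ge\frac{e^{-4/3}}2>\frac18.\]
For (b), the history determines $e_m$ and leaves $\theta_m$ uniform, so the same argument applies conditionally.
\end{proof}

\subsection{A Scarce Arm Has Few Exposed Individuals}
For a probe, let $p_u$ be the fraction of individuals assigned to its arm in round $u$, and let $\bar p$ be the average of $p_u$ over its interval. The next lemma uses the fact that arms are chosen before the graph is drawn.

\begin{lemma}[Few Exposures]\label{lem:scarce}
Fix $q\in(0,1/2]$, on which constants may depend, and let $N\le M\le(NT)^2$. There are an integer $r\asymp\log M$ and a number $\pi\in(0,1]$ such that each interval of $r$ rounds and each arm carry a probe with $\E n=N\pi$ for which, under every design:
\begin{enumerate}[label=(\roman*),noitemsep]
\item $\pi\beta^r\gs M^{-\alpha(q)/2}/\sqrt r$;
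\item $\PP[n<N\pi/2]\ls r^2M^{\alpha(q)}/N$;
\item $\E\big[e\beta^{2r}\one\{\bar p\le q+1/L\}\big]\ls N/M$.
\end{enumerate}
In addition, there is a constant $c>0$ such that every probe of length $R\ls L$ satisfies
\begin{enumerate}[label=(\roman*),start=4]
\item $\E\big[e\one\{\bar p\le1-q\}\big]\ls N\exp(-cR)+1$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $s=s(q)$. Put $\kappa=d$ for the matchings and $\kappa=\lambda q^{-s}$ in the ER model. Let $r$ be the least integer with
\begin{equation}\label{eq:r}
(\beta q^\kappa)^r\le M^{-1/(1+s)}.
\end{equation}
The two sides then agree up to a constant factor.

\medskip\noindent{\bf Case A: Matchings.} Take $A=[N]$ and $\pi=1$, so (ii) is trivial. By \eqref{eq:s}, $\beta q^d=\beta^{1/s}$. Thus $\beta^r\asymp M^{-s/(1+s)}$, which gives (i), and $q^{dr}\beta^{2r}\le1/M$.

Given the past and the arms of round $u$, the probability that $i$ and all its partners have the probe's arm is at most $p_u^d$. Iterating, $\one\{i\text{ exposed}\}/\prod_up_u^d$ has mean at most $1$, with $0/0=0$. By the AM--GM inequality, $\E[e\one\{\bar p\le q'\}]\le N(q')^{dr}$ for every $q'$ and every interval length $r$. Taking $q'=q+1/L$ and using $r\ls L$ gives (iii). Taking $q'=1-q$ gives (iv).

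\medskip\noindent{\bf Case B: ER.} Let $A$ be the set of individuals at which at least $k=\lceil\kappa r\rceil$ edges are born during the interval. By symmetry and stationarity, $\pi=\PP[i\in A]$ depends on neither $i$ nor the interval. Let $\mathcal G$ be the event that $|\N_u(j)|\le\sqrt N$ for all $j$ and $0\le u\le T$. By the Chernoff bound, $\PP[\mathcal G^c]\le(NT)^{-10}$.

The number of births at $i$ can be coupled with a ${\rm Bin}(r\lfloor N-\sqrt N\rfloor,\lambda/N)$ variable so that it is at least as large on $\mathcal G$. Since $r,k=o(\sqrt N)$, this binomial equals $k$ with probability
\[\gs\exp(-\lambda r)\frac{(\lambda r)^k}{k!}\gs\frac{\exp((\kappa-\lambda)r)\,q^{s\kappa r}}{\sqrt r}=\frac{\beta^{-r}(\beta q^\kappa)^{sr}}{\sqrt r},\]
by Stirling's formula and $\kappa-\lambda=(1-s)/\tm$. By \eqref{eq:r} this is much larger than $\PP[\mathcal G^c]$, and (i) follows. Lemma~\ref{lem:conc} and Chebyshev's inequality give $\PP[n<N\pi/2]\ls r/(N\pi^2)$, and (ii) follows from (i).

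Let $X_u$ be the number of edges born at $i$ in round $u$. Let $\chi_u$ indicate that all of them lead to individuals with the probe's arm in that round. There are $N-|\N_{u-1}(i)|$ candidates, of which at most $Np_u$ have this arm. So for $z\ge1$,
\[\E\big[z^{X_u}\chi_u\mid\text{past and arms of round }u\big]\le\exp\Big(\lambda zp_u-\lambda+\frac{\lambda|\N_{u-1}(i)|}N\Big).\]
Divide $z^{X_u}\chi_u$ by the right side and multiply over the interval. The product has mean at most $1$. On $\mathcal G$, the last terms in the exponents sum to $O(1)$. Hence, for every $q'$,
\begin{equation}\label{eq:mart}
\PP[i\text{ exposed},\ \bar p\le q',\ \mathcal G]\ls z^{-k}\exp\big(\lambda r(zq'-1)\big).
\end{equation}
Take $z=q^{-(1+s)}$ and $q'=q+1/L$. The right side is then $\ls q^{(1+s)\kappa r}\beta^{-(1-s)r}$. Multiplying by $\beta^{2r}$ gives $(\beta q^\kappa)^{(1+s)r}\le1/M$. Summing over $i$ and adding $N\PP[\mathcal G^c]$ proves (iii). With $z=1$, the bound \eqref{eq:mart} holds for any set $A$ and any length $R\ls L$. Taking $q'=1-q$ proves (iv).
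\end{proof}

Call a probe from Lemma~\ref{lem:scarce} {\em hidden} if $e\beta^{2r}\le1$ and $n\ge N\pi/2$. By (ii), (iii) and Markov's inequality,
\begin{equation}\label{eq:hidden}
\PP[\bar p\le q\text{ and the probe is not hidden}]\ls\frac NM+\frac{r^2M^{\alpha(q)}}N.
\end{equation}
If the probe is a group by itself, then (i) and Lemma~\ref{lem:probe}(b) show that its term in \eqref{eq:bayes} is
\begin{equation}\label{eq:term}
\gs\frac{M^{-\alpha(q)}}{LT^2}\cdot\PP[\text{the probe is hidden}].
\end{equation}

\subsection{Completing the Proofs}
\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:main}]
Apply Lemma~\ref{lem:scarce} with $q=1/2$ and $M=CN$ for a large constant $C$. Take $\lfloor T/r\rfloor\gs T/L$ disjoint intervals. On each, place one probe per arm, and give every probe its own sign.

In each interval at least one arm has $\bar p\le1/2$. Since $\alpha<1$, \eqref{eq:hidden} shows that with probability at least $1/2$ one of the two probes is hidden. Summing \eqref{eq:term} gives $\Risk\gs N^{-\alpha}/(L^2T)$.
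\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:barrier}]
We may assume $\eta\le1/4$. Choose $q\le1/2$ with $2\alpha(q)\le\eta$, and apply Lemma~\ref{lem:scarce} with $M=N^2$. Let $R$ be the least multiple of $r$ with $\beta^{2R}\le1/(T\sqrt N)$. Then $R\ls L$, and by (i),
\[\beta^{2R}\ge\frac{\beta^{2r}}{T\sqrt N}\gs\frac1{LTN^{1/2+\eta}}.\]
Also $R\ge\frac12\tm\log T$, so $N\exp(-cR)\le1$ when $C_\eta$ is large.

Take $\lfloor T/R\rfloor$ disjoint {\em long} intervals of length $R$. On each, place a probe for arm $1$ with $A=[N]$, and put all of these in one group. Divide the long intervals into {\em short} intervals of length $r$. On each short interval, place the arm-$0$ probe of Lemma~\ref{lem:scarce}, with its own sign. Let $\Lambda$ be the expected number of short intervals in which the average fraction with arm $0$ is at most $q$.

\medskip\noindent{\bf Case A: $\Lambda>T/(2\sqrt N)$.} The right side of \eqref{eq:hidden} is $o(N^{-1/2})$. So the expected number of hidden short probes is at least $T/(4\sqrt N)$. By \eqref{eq:term}, the risk is $\gs1/(LTN^{1/2+\eta})$.

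\medskip\noindent{\bf Case B: $\Lambda\le T/(2\sqrt N)$.} A long interval containing none of these short intervals has $\bar p\le1-q$ for arm $1$, so (iv) applies to it. Any other long interval has at most $N$ exposed individuals. Summing over the long probes,
\[\E\sum_me_m\beta^{2R}\le\frac{N\Lambda+O(T)}{T\sqrt N}\le1.\]
By Lemma~\ref{lem:probe}(a), the risk is $\gs(\beta^R/R)^2\gs1/(L^3TN^{1/2+\eta})$.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:balanced}]
Apply Lemma~\ref{lem:scarce} with $q=1/2$ and $M=CNT$. Place arm-$1$ probes on $\lfloor T/r\rfloor$ disjoint intervals, all in one group. By (iii) and the definition of balance,
\[\E\sum_me_m\beta^{2r}\ls NT/M+\beta^{2r},\]
so the left side is at most $1$ when $C$ and $N$ are large. By Lemma~\ref{lem:probe}(a), the posterior variance of the sign has mean at least $1/8$.

The average of $n_m/N$ over the probes has mean $\pi$. It is constant for the matchings. In the ER model its variance is $\ls L^3/(NT)=o(\pi^2)$, by Lemma~\ref{lem:conc} and (i). It is therefore at least $\pi/2$ with probability $1-o(1)$. Since the posterior variance is at most $1$, \eqref{eq:bayes} gives
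\[\Risk_{\rm bal}\gs\Big(\frac{\pi\beta^r}r\Big)^2\gs L^{-3}(NT)^{-\alpha}.\qedhere\]
\end{proof}

\end{document}
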